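# The Price of Sampling: Near-Tight Variance Limits for Samplers and Sketches under Monotone Flow Size Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling and sketching are usually compared one scheme at a time. We compare the two paradigms as a whole. The traffic is any packet stream, in any order, whose flow size histogram lies below a given non-increasing histogram having at least logarithmically many flows of each size up to $W$. For every sum over flows of a function of flow size, we give explicit formulas for the least worst-case variance of an unbiased estimator. The first covers all adaptive samplers that never evict a flow, and the second all one-pass algorithms. Given ideal hash functions, both are tight up to polylogarithmic factors in memory. For Pareto traffic of tail index $\rho\le1$, it follows that sampling with one packet counter matches every algorithm on every such statistic, up to these factors. For $\rho>1$ it needs about $W^{\min(\rho,2)-1}$ times more memory on the worst statistic, when memory is scarce.**

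## I. Introduction

A router cannot keep a counter for every flow it carries. It can record part of the traffic faithfully, which is *sampling*, or fold all of it into shared counters, which is *sketching*. Tune and Veitch [16] asked which approach is inherently better at measuring flow sizes. They compared flow sampling (FS) [9] with the counter array of Kumar et al. [12] using Fisher information, and found the two to be close. A comparison of two schemes leaves open whether a better sampler, a better sketch, or another statistic would change the outcome.

On the sampling side, Fisher information has been computed for several designs [13], [15], including Sample and Hold [7]. Optimality over all designs has been studied when the weight of an item is known at the time it is sampled [14]. A router must decide before it knows how large a flow will become.

On the sketching side, Braverman et al. [2] classified nearly all functions of flow size by whether their sum can be approximated in small memory on worst-case data. Wang [18] gave a universal sketch that also handles many of their exceptional functions. Chen, Indyk and Woodruff [5] found the optimal memory for two $\ell_1$ guarantees on the size histogram. These results do not give the best accuracy for a specified statistic on specified traffic.

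Some work bridges the two. Veitch and Tune [17] built a hybrid whose efficiency is within a constant factor of FS. Charikar et al. [4] showed that their sketch outperforms sampling at finding frequent items for a range of Zipf laws. Cohen, Geri and Pagh [6] gave distribution dependent upper bounds for many statistics. To our knowledge, matching limits for each paradigm, statistic by statistic, have not been published.

We provide such limits for non-increasing size distributions, under the model of Section II-A. Up to polylogarithmic factors, our findings are as follows.

1. The best variance of a non-evicting sampler, and that of an arbitrary one-pass algorithm, have explicit formulas. The first involves truncated first moments of the flow size, the second truncated second moments. Each is attained by a single scheme for all statistics.
2. For the number of flows of one given size, where the distribution is locally flat, FS is optimal among all algorithms. For smoothed bins on Pareto traffic, better samplers gain a power of the bin width, and sketches can gain a larger power.
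3. One parameter of the traffic decides whether sampling is competitive on all statistics. For Pareto laws the transition is at tail index one.

The lower bounds hold for unbiased estimators at every memory size. They hold for all estimators once the memory is at least the reciprocal of the smallest size probability.

The upper bounds use the subsampling hierarchy of [10], in the recursive form of [3]. We add a smoothed read-out and a packet count correction, which make the variance optimal. The lower bound for general algorithms uses Hellinger distance tools from [1], [11], and its final phase is related to the disjointness-with-indexing problem of [2]. The main new steps convert indistinguishability into a variance bound, and decompose an arbitrary statistic into tests that fit inside the given traffic.

Section II defines the two classes, states the limits, and constructs the estimator. Section III compares the limits, and Section IV concludes. The lower bounds are proved in the Appendix.

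## II. Information Analysis

### A. Traffic Model and Error Measure

Write $[m]=\{1,\dots,m\}$. Each packet carries a key in $[K]$, $K\ge2$, and a distinct integer arrival time. The size $x_i$ of flow $i$ is the number of packets with key $i$, and $M_k$ is the number of flows of size $k$.

Fix a nominal number of flows $N\le K$ and a distribution $\boldsymbol\theta$ on $[W]$. Put $L=\log_2K$. Throughout we assume
$$\theta_1\ge\theta_2\ge\dots\ge\theta_W,\qquad N\theta_W\ge16L. \tag{1}$$
The traffic class $\mathcal T$ consists of all streams with no flow larger than $W$ and with $M_k\le N\theta_k$ for all $k\in[W]$.

As in [16], the traffic is deterministic and the method is random. Its random seed, which includes ideal hash functions, is not charged to memory. Unlike [16], we do not assume that the actual number of flows is known.

A *statistic* is a sum $\Phi=\sum_if(x_i)$, where $f:\{0,\dots,W\}\to\mathbb R$ is arbitrary with $f(0)=0$. The error of an estimator is
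$$\varepsilon^2=\sup_{\mathcal T}\ \mathbb E(\hat\Phi-\Phi)^2 .$$
It is *unbiased* if $\mathbb E\hat\Phi=\Phi$ on each stream of $\mathcal T$. Estimators may be tuned using $N$ and $\boldsymbol\theta$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $D$ be the least power of two with $D\ge2W$, and let $\mathcal D=\{1,2,4,\dots,D\}$. By (1), $|\mathcal D|\le L$. Draw $Z$ from $\boldsymbol\theta$ and, independently, $U$ uniformly from $[d]$. Set $Y_d=\min(Z,U)$ and $G_d=f(Z)-f(Z-Y_d)$. Our results involve two quantities:
$$\psi_q(d)=\mathbb E\min\{1,(Z/d)^q\},\qquad R(d,b)=\mathbb E(G_d-bY_d)^2, \tag{2}$$
for $q=1,2$. Informally, $\psi_q(d)$ is the memory per flow needed to learn all sizes to within $d$ packets. The quantity $R(d,b)$ is the damage done by missing up to $d$ packets of a flow, when each missed packet is credited with the value $b$. Let $b_d$ minimize $R(d,\cdot)$.

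We record some elementary facts. The function $\psi_q(d)$ is non-increasing, $d^q\psi_q(d)$ is non-decreasing, $\psi_q(1)=1$, and $\psi_2(d)\le\psi_1(d)\le d\psi_2(d)$. Monotonicity of $\boldsymbol\theta$, and the inequality $Y_d\ge(U/d)\min(Z,d)$, give
$$\Pr(Z-Y_d=k)\le\theta_k\ \ (k\ge1),\qquad \tfrac13d^2\psi_2(d)\le\mathbb EY_d^2\le d^2\psi_2(d). \tag{3}$$
Let $p_m=\Pr(Z\ge m)$. For $u\in\mathcal D$, let $m_q(u)$ be the smallest power of two $m\le u$ that maximizes $m^qp_m$. Splitting the range of $Z$ at powers of two gives
$$\psi_q(u)\le4L\,p_m(m/u)^q\qquad\text{for }m=m_q(u). \tag{4}$$

### B. Sampling

A *sampler* accepts or rejects each packet on arrival. The decision may be any function of the seed, the packet's key and time, and all packets accepted so far. Rejected packets leave no trace, except that the estimator is told the total packet count $n$ at the end.

The sampler has *table size* $A$ if, on every stream, the accepted packets carry at most $A$ distinct keys. Thus table entries are never reused, as with the infinite timeout of [16]. Subject to this cap, the class includes random packet sampling, FS, Sample and Hold, and adaptive combinations of them. Define
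$$V_1(A)=\frac{N^2}{A}\ \min_b\sum_{d\in\mathcal D:\ N\psi_1(d)>A}\psi_1(d)\,R(d,b). \tag{5}$$

**Theorem 1:** Assume (1).

(i) For $L\le A<N$ there is a sampler of table size $CL^3A$, not depending on $f$ or $\boldsymbol\theta$, from which every statistic has an unbiased estimator with $\varepsilon^2\le CV_1(A)$.

(ii) For every statistic and every sampler of table size $A\ge1$, every unbiased estimator has $\varepsilon^2\ge V_1(CL^6A)$. If $A\theta_W\ge1$, this holds for biased estimators too.

### C. Sketching

A *one-pass algorithm with $B$ bits* has at most $2^B$ states. Its update may be any function of the state, the seed, and the arriving packet. This includes all sketches, all hybrids, and all schemes that evict flows. Define
$$V_2(A)=\frac{N^2}{A}\sum_{d\in\mathcal D:\ N\psi_2(d)>A}\psi_2(d)\,\min_bR(d,b). \tag{6}$$

**Theorem 2:** Assume (1).

(i) For $L\le A<N$ there is a linear sketch of $CL^3A$ bits, not depending on $f$ or $\boldsymbol\theta$, from which every statistic has an unbiased estimator with $\varepsilon^2\le CV_2(A)$.

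(ii) For every statistic and every one-pass algorithm with $B\ge1$ bits, every unbiased estimator has $\varepsilon^2\ge V_2(CL^6B)$. If $B\theta_W\ge1$, this holds for biased estimators too.

Both (5) and (6) are quadratic forms in $f$. They play the role for a whole paradigm that the Cramér–Rao matrix plays for one scheme. They differ only in the exponent $q$ and the position of the minimum. Note that $V_2\le V_1$, and that $V_q(\lambda A)\le V_q(A)/\lambda$ for $\lambda\ge1$.

### D. An Estimator Attaining the Bounds

*Proof of Theorems 1(i) and 2(i):* Take $q=1$ for the sampler and $q=2$ for the sketch.

**The summary.** Let $\mathcal G_0=[K]$. For $h<\lceil L\rceil$, form $\mathcal G_{h+1}$ by keeping each key of $\mathcal G_h$ independently with probability $1/2$. Call $\mathcal G_h$ *$r$-light* if
$$\sum_{i\in\mathcal G_h}\min\{1,(x_i/r)^q\}\le128A.$$
At each level we keep a structure that, given $r\in\mathcal D$, returns integers $\hat x_i\in[0,W]$. If $\mathcal G_h$ is $r$-light, then with probability at least $1-2K^{-8}$,
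$$|\hat x_i-x_i|<r\quad\text{for all }i\in\mathcal G_h. \tag{7}$$

For $q=1$, run Sample and Hold on $\mathcal G_h$ once for each $r\in\mathcal D$. A packet of an unrecorded flow opens a record with probability $\min(1,9L/r)$, after which the flow is counted exactly. A given flow loses $r$ or more packets with probability at most $e^{-9L}\le K^{-9}$. Under lightness the expected number of records is at most $9L\cdot128A$. We stop opening records at twice this number, which by the Chernoff bound happens with probability at most $K^{-8}$. The total table size is $O(L^3A)$.

For $q=2$, use CountSketch [4], with $O(L)$ arrays of $\lceil12800A\rceil$ counters and a random sign per key in each array. In one array, key $i$ collides with another flow of size at least $r$ with probability at most $1/100$. The signed sum of the smaller flows in its counter has second moment at most $r^2/100$. Each array therefore errs by less than $r$ with probability at least $0.98$, and the median, clipped to $[0,W]$, satisfies (7). We also count the packets in each $\mathcal G_h$. The total is $O(L^3A)$ bits.

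In both cases we also count one uniformly random key $\kappa$ exactly.

**The estimator.** Since $n$ is known, we may subtract a multiple of $k$ from $f(k)$. We do this so that $b=0$ attains the minimum in (5) when $q=1$, and so that $b_1=0$ when $q=2$. Let $\Lambda=\max_k|f(k)-f(k-1)|$. Then $|b_d|\le\Lambda$, and the term $d=1$ gives
$$V_q(A)\ge NR(1,0)\ge N\theta_W\Lambda^2\ge\Lambda^2. \tag{8}$$

Let $J$ be the least integer with $2^JA\ge N$. For $h<J$, let $d_h$ be the largest $d\in\mathcal D$ with $N\psi_q(d)>2^hA$. At level $h$ use $b=0$ if $q=1$, and $b=b_{d_h}$ if $q=2$.

If $d_h=D$, put $y_i^h=bx_i$. Otherwise read level $h$ with $r=\max(1,d_h/4)$ and put
$$y_i^h=\frac1r\sum_{v=r}^{2r-1}\Big[f\big((\hat x_i-v)_+\big)+b\big(x_i-(\hat x_i-v)_+\big)\Big].$$
The sums of $y_i^h$ over $\mathcal G_h$ and over $\mathcal G_{h+1}$ are computable, using the packet counters when $b\ne0$. Finally, read level $J$ with $r=1$ and set
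$$\hat F=2^J\Big[\sum_{i\in\mathcal G_J}f(\hat x_i)+K\,\mathbf 1(\kappa\in\mathcal G_J)\big(f(x_\kappa)-f(\hat x_\kappa)\big)\Big],$$
$$\hat\Phi=\hat F+\sum_{h<J}\Big[2^h\sum_{i\in\mathcal G_h}y_i^h-2^{h+1}\sum_{i\in\mathcal G_{h+1}}y_i^h\Big].$$
This is an FS estimate plus one correction of mean zero per level.

**The variance.** Let $F=2^J\sum_{i\in\mathcal G_J}f(x_i)$. Let $\zeta_i^h=1$ if $i\in\mathcal G_{h+1}$, and $\zeta_i^h=-1$ otherwise. Telescoping gives
$$\hat\Phi-\Phi=(\hat F-F)+\sum_{h<J}2^h\sum_{i\in\mathcal G_h}\zeta_i^h\big(f(x_i)-y_i^h\big).$$
The first term has mean zero over $\kappa$. The signs $\zeta_i^h$ are independent and fair, given $\mathcal G_0,\dots,\mathcal G_h$ and the seeds of the structures. Hence $\hat\Phi$ is unbiased, and
$$\operatorname{Var}\hat\Phi=\mathbb E(\hat F-F)^2+\sum_{h<J}4^h\,\mathbb E\sum_{i\in\mathcal G_h}\big(f(x_i)-y_i^h\big)^2. \tag{9}$$

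At each level $h<J$ that is read, the sum defining lightness has mean at most
$$2^{-h}N\psi_q(r)\le64\cdot2^{-h}N\psi_q(2d_h)\le64A.$$
At level $J$ its mean is at most $A$. Since $A\ge L$, the Chernoff bound shows that (7) fails at a given level with probability at most $3K^{-8}$. Every per-key error is at most $2\Lambda W$, and $2^J\le2K$. Failures therefore contribute at most $CLK^6K^{-8}\Lambda^2\le CV_q(A)$ to (9), by (8).

If (7) holds at level $J$, then $\hat F=F$. If it holds at level $h<J$, the shifts $x_i-\hat x_i+v$ are $r$ distinct elements of $[3r-2]\subseteq[d_h]$. By Jensen's inequality,
$$\big(f(x_i)-y_i^h\big)^2\le4\,\mathbb E\big[(G_{d_h}-bY_{d_h})^2\mid Z=x_i\big]$$
for $x_i\ge1$, and the left side vanishes for $x_i=0$. The same bound holds when $d_h=D$, since then $Y_D=Z$ with conditional probability at least $1/2$.

The rest of (9) is thus at most $4N\sum_h2^hR(d_h,b)$. The levels with $d_h=d$ have $\sum2^h\le2N\psi_q(d)/A$, so this is at most $8V_q(A)$. ■

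## III. Comparison

By Theorems 1 and 2, comparing the paradigms amounts to comparing $V_1$ with $V_2$. *Pareto* traffic means $\theta_k\propto k^{-1-\rho}$ on $[W]$ with $\rho>0$, and in that case constants may depend on $\rho$. Direct summation gives
$$C^{-1}d^{-\min(\rho,q)}\le\psi_q(d)\le CL\,d^{-\min(\rho,q)},\qquad 1\le d\le D. \tag{10}$$

### A. Comparison for Given Statistics

A *smoothed bin* is $f(z)=(1-|z-k|/w)_+$, where $w$ is a power of two and $w<k\le W-w$. For $w=1$ the statistic is $M_k$.

**Theorem 3:** For a smoothed bin, $q\in\{1,2\}$ and $A<N\psi_q(w)$,
$$\frac{\theta_{k+w}}{24}\ \le\ \frac{A\,V_q(A)}{N^2\,w\,\psi_q(w)}\ \le\ 4L\,\theta_{k-w}.$$

*Proof:* By (3), $G_d\ne0$ with probability at most $4w\theta_{k-w}$. Also $|G_d|\le\min(1,d/w)$, and $\psi_q(d)\min(1,d/w)^2\le\psi_q(w)$. Taking $b=0$ gives the upper bound.

For the lower bound take $d=w$ and $U=u\le\lceil w/2\rceil$. At least $w/2$ values of $Z$ on the rising side give $G_d=u/w$, and at least $w/2$ on the falling side give $G_d=-u/w$. All of them have $Y_d=u$. Hence, for every $b$,
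$$R(w,b)\ge\theta_{k+w}\sum_{u\le\lceil w/2\rceil}u^2/w^2\ge w\theta_{k+w}/24. \qquad ■$$

FS at rate $A/N\le1/2$, with its usual estimator, has variance of order $N^2w\theta_k/A$ when $\theta_{k-w}$ and $\theta_{k+w}$ are comparable. For $w=1$ it is therefore optimal among all algorithms, up to logarithms. This is the statistic compared in [16], so no other sketch would have gained more than logarithmic factors there. For wider bins the methods separate, as Table I shows.

| Tail index | FS | Best sampler | Best one-pass algorithm |
|---|---|---|---|
| $\rho\le1$ | $1$ | $w^{-\rho}$ | $w^{-\rho}$ |
| $1<\rho\le2$ | $1$ | $w^{-1}$ | $w^{-\rho}$ |
| $\rho>2$ | $1$ | $w^{-1}$ | $w^{-2}$ |

TABLE I. Variance for a smoothed bin on Pareto traffic, in units of $N^2w\theta_k/A$ and up to polylogarithmic factors. Here $w\le k/2$ and $CL^4\le A\le N\psi_2(w)/(CL^6)$.

A sharp threshold behaves differently: sketching gains nothing over sampling, whatever the tail index.

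**Theorem 4:** For Pareto traffic, $f(z)=\mathbf 1(z\ge k)$, $2\le k\le W/2$ and $A<N\psi_2(k)$, both $V_1(A)$ and $V_2(A)$ are within a factor $CL$ of $N^2\theta_k\,k\psi_1(k)/A$.

*Proof:* We have $R(d,0)\le\min(d\theta_k,p_k)\le C\theta_k\min(d,k)$. This gives the upper bound on $V_1$, and so on $V_2$.

Now let $d\le k/2$ and $U=u$. Then $G_d=1$ for $Z\in[k,k+u)$ and $G_d=0$ for $Z\in[k+u,k+2u)$. Hence $R(d,b)\ge d\theta_{2k}/4$ for every $b$. Choose $d=m_1(u_0)$, where $u_0$ is the largest power of two not exceeding $k/2$. By (4), $d\psi_2(d)\ge dp_d\ge k\psi_1(k)/(16L)$, which gives the lower bound on $V_2$. ■

### B. Comparison over All Statistics

We now ask how much extra memory a sampler needs to match every algorithm on every statistic. The answer is governed by
$$\gamma=\max_{d\in\mathcal D}\ \psi_1(d)/\psi_2(d).$$

**Theorem 5:** Assume (1).

(i) For every statistic and every $A>0$, $V_1(26L^3\gamma^2A)\le V_2(A)$.

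(ii) If $\gamma\ge32L$, some smoothed bin has $V_1\big(\gamma A/(CL^3)\big)\ge V_2(A)>0$ for all $A<N\psi_2(W)$.

Thus polylogarithmic overhead suffices for all statistics exactly when $\gamma$ is polylogarithmic.

*Proof:* (i) Let $d^*$ be the largest scale in the sum defining $V_1(26L^3\gamma^2A)$. If there is none, the claim is trivial. Every $d\le d^*$ has $N\psi_2(d)>A$, so
$$Q:=\sum_{d\le d^*}\psi_2(d)R(d,b_d)\le AV_2(A)/N^2.$$
We have $R(d,b)=R(d,b_d)+(b-b_d)^2\,\mathbb EY_d^2$ and $R(d,b)\le2R(2d,b)$. Taking $b=b_{2d}$, and using (3) and $\psi_2(2d)\ge\psi_2(d)/4$, we obtain
$$|b_{2d}-b_d|\le\frac{5\sqrt Q}{d\,\psi_2(d)}\qquad(d<d^*). \tag{11}$$

Choose $b=b_{d^*}$. For $d'\ge d$ we have $d'\psi_2(d')\ge d\psi_1(d)/\gamma$, so $|b-b_d|\le5L\gamma\sqrt Q/(d\psi_1(d))$. Since $\psi_1(d)\,\mathbb EY_d^2\le(d\psi_1(d))^2$,
$$\sum_{d\le d^*}\psi_1(d)R(d,b)\le\gamma Q+25L^3\gamma^2Q.$$
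This proves (i).

(ii) Let $d$ attain $\gamma$, so that $d\ge\gamma\ge32L$. Let $w$ be the largest power of two not exceeding $d/(32L)$. Then $\psi_1(w)/\psi_2(w)\ge\gamma/(64L)^2$.

The range $[1,W]$ contains $\lceil L\rceil$ abutting intervals of length $2w$, and $\theta_1/\theta_W\le2^L$. One of these intervals therefore has $\theta_{k-w}\le2\theta_{k+w}$. Apply Theorem 3 to the bin on that interval. ■

For Pareto traffic the gap between $\gamma$ and $\gamma^2$ closes.

**Theorem 6:** For Pareto traffic satisfying (1), let $\chi=\min(\rho,2)-\min(\rho,1)$. Then for every statistic and every $A>0$,
$$V_1(CL^5W^\chi A)\le V_2(A).$$
If $W^\chi\ge CL^2$, some smoothed bin has $V_1\big(W^\chi A/(CL^4)\big)\ge V_2(A)>0$ for all $A<N\psi_2(W)$.

*Proof:* By (10), $\gamma$ is within a factor $CL$ of $W^\chi$. Theorem 5 then gives the second claim, and also the first when $\rho\le1$.

For $\rho>1$, repeat the proof of Theorem 5(i) with memory $CL^5W^\chi A$ and $b=b_1$. By (10) and (11), $|b-b_d|\le CLd^\chi\sqrt Q$, while $\psi_1(d)\,\mathbb EY_d^2\le CL^2d^{-\chi}$. Hence $\sum_{d\le d^*}\psi_1(d)R(d,b)\le CL^5W^\chi Q$. ■

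## IV. Conclusions

For traffic satisfying (1), we have found the best worst-case variance of unbiased estimation by non-evicting samplers and by arbitrary one-pass algorithms, for every additive statistic. On Pareto traffic, sampling is as good as any method for single sizes and tail counts up to $W/2$, and for all statistics when $\rho\le1$. When $\rho>1$, sketching has a polynomial advantage on wide smoothed bins.

These statements ignore polylogarithmic factors, which can matter in a router. The lower bounds use adversarial arrival orders and exclude protocol information such as TCP sequence numbers. Samplers that evict flows are covered by Theorem 2, but not by Theorem 1.

## Appendix

### A. Two General Lemmas

Both lower bounds use a list of *tests*. Test $g$ involves at most four flow sizes and has a real *discrepancy* $\Delta_g$. A list is *admissible* if each size $k\ge1$ occurs in it at most $N\theta_k/2$ times. Write $\Sigma=\sum_g\Delta_g^2$ and $\Delta_*=\max_g|\Delta_g|$.

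The first lemma is a Cramér–Rao inequality for a random target. Its treatment of bias follows the idea of Hodges and Lehmann [8].

**Lemma 1:** Let a random stream in $\mathcal T$ be generated from signs $s_g=\pm1$ and independent auxiliary randomness. Suppose that the following holds whenever the signs in a set $\mathcal F$ are independent and fair, and the other signs are fixed. There is a random variable, the *view*, that determines $\hat\Phi$. For all weights with $c_g\Delta_g\ge0$, the variables $S=\sum_{g\in\mathcal F}c_gs_g$ and $\bar S=\mathbb E[S\mid\text{view}]$ satisfy
$$\mathbb E\bar S^2\le a\sum_{\mathcal F}c_g^2,\qquad\mathbb E[\Phi(S-\bar S)]\ge\frac14\sum_{\mathcal F}c_g\Delta_g. \tag{12}$$
If $\hat\Phi$ is unbiased, or if $\Delta_*^2\le a\Sigma$, then $\varepsilon^2\ge\Sigma/(576a)$.

*Proof:* We may assume $\Sigma>0$ and $\varepsilon<\infty$. Let $e=\hat\Phi-\Phi$. Since $\mathbb E[\hat\Phi(S-\bar S)]=0$, (12) and the Cauchy–Schwarz inequality give
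$$\frac14\sum_{\mathcal F}c_g\Delta_g\le\mathbb E[e\bar S]-\mathbb E[eS]\le\varepsilon\Big(a\sum_{\mathcal F}c_g^2\Big)^{1/2}-\mathbb E[eS]. \tag{13}$$
If $\hat\Phi$ is unbiased then $\mathbb E[eS]=0$. Take all signs fair and $c_g=\Delta_g$.

Otherwise let $\lambda_g=|\Delta_g|/(2\Delta_*)$ and $\tau\in[0,1]$. Independently for each $g$, fix $s_g=\operatorname{sgn}\Delta_g$ with probability $\tau\lambda_g$. Let $\mathcal F$ contain the remaining indices, and put $c_g=\lambda_g\operatorname{sgn}(\Delta_g)/(1-\tau\lambda_g)$.

The mean of $e$ is a polynomial in $\tau$, bounded by $\varepsilon$ in absolute value. Its derivative is
$$\sum_g\lambda_g\operatorname{sgn}(\Delta_g)\,\mathbb E[es_g\mid g\in\mathcal F]=\mathbb E[eS].$$
Hence $|\mathbb E[eS]|\le2\varepsilon$ for some $\tau$. Average (13) over $\mathcal F$ at this $\tau$, using
$$\mathbb E\sum_{\mathcal F}c_g\Delta_g=\frac{\Sigma}{2\Delta_*},\qquad\mathbb E\sum_{\mathcal F}c_g^2\le\frac{\Sigma}{2\Delta_*^2}.$$
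The result is $\Sigma/8\le\varepsilon(\sqrt{a\Sigma}+2\Delta_*)\le3\varepsilon\sqrt{a\Sigma}$. ■

**Repetition.** Suppose (12) also holds, with the same $a$, for $n_0\ge1/a$ copies of any single test of the list. Then the condition $\Delta_*^2\le a\Sigma$ can be dropped. If it fails, replace the list by $n_0$ copies of a test with $|\Delta_g|=\Delta_*$. The new list has a larger $\Sigma$ and meets the condition. Note that $\lfloor N\theta_W/8\rfloor$ copies of any test are admissible.

**Lemma 2:** Let $\pi$ be a finite measure on tests under which each size $k\ge1$ has total weight at most $\lambda\theta_k$, counting multiplicity. Then some admissible list of tests from the support of $\pi$ has
$$\Sigma\ge\frac N{64\lambda}\int\Delta^2\,d\pi.$$

*Proof:* Draw a Poisson process of tests with intensity $N\pi/(32\lambda)$. Discard a test if one of its sizes $k\ge1$ occurs more than $N\theta_k/4$ times among the other tests drawn.

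Seen from a given point of the process, the other points have the original law. By Markov's inequality, that point is discarded with probability at most $4\cdot\frac18$. Among the survivors, size $k$ occurs at most $N\theta_k/4+4\le N\theta_k/2$ times. Taking the expectation of $\Sigma$ completes the proof. ■

### B. The Cover Traffic

Fix $m\le u$ in $\mathcal D$, with $m\le W$. The stream has $t=u/m+\log_2m\le Lu/m$ *rounds*, followed by a *final phase*. Each round has a *burst size*: $u/m$ rounds have size $m$, and the others have sizes $m/2,\dots,1$. For each $y\in[u]$, fix a set of rounds whose burst sizes sum to $y$.

Let $\mathcal P_m$ be the multiset with $\lfloor N\theta_z/(4L)\rfloor$ copies of each $z\in[m,W]$. By (1), $|\mathcal P_m|\ge Np_m/(8L)$. Each round has
$$\nu=\lfloor|\mathcal P_m|\,m/u\rfloor$$
*cover flows*. A cover flow sends either one burst in its round or nothing. In the final phase it sends a number of packets called its *padding*.

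Paddings are chosen as follows. For each burst size $\beta$, draw one offset $o$ uniformly from $\{0,\beta,\dots,m-\beta\}$. Give the cover flows of burst size $\beta$ elements $z$ of $\mathcal P_m$, drawn at random without replacement, and set their paddings to $z-o-\beta$. By telescoping over $o$, sending the burst of a cover flow increases $\Phi$ on average by $\beta\bar b_m$, where
$$\bar b_m=\frac1{|\mathcal P_m|}\sum_{z\in\mathcal P_m}\frac{f(z)-f(z-m)}m. \tag{14}$$

There are at most $L$ burst sizes, and $\boldsymbol\theta$ is non-increasing. So at most $N\theta_k/2$ cover flows can end with a given size $k\ge1$. Adding the flows of an admissible list keeps the stream in $\mathcal T$.

The constructions below use fewer than $N$ keys, which we assign by a uniformly random injection into $[K]$. The arrival time of a packet is a fixed function of its round or phase, its key, and its position in its burst or padding.

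### C. Proof of Theorem 1(ii)

Here a test is a pair $(y,k)$ with $1\le y\le u$ and $0\le k\le W-y$. Its sizes are $k$ and $k+y$, and
$$\Delta=f(k+y)-f(k)-\bar b_my.$$

**Lemma 3:** Under the hypotheses of Theorem 1(ii), if $\nu\ge16A$, then every admissible list of at most $\nu/2$ tests satisfies $\varepsilon^2\ge\nu\Sigma/(CA)$.

*Proof:* Each test has its own key, which sends $k$ packets in the final phase. In each round used by $y$, the test has a cover flow as its partner, and all partners are distinct. If $s_g=1$, the test's key sends the bursts of those rounds. If $s_g=-1$, its partners send them. Cover flows that are not partners always send their bursts. The total $n$ does not depend on the signs.

**The view.** Fix the seed, keys and paddings, and run the sampler. Test $g$ has two candidate bursts in each of its rounds. We need to look at $s_g$ only when the sampler would accept a packet of one of these candidates. The test is then *exposed*.

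Let the view consist of the seed, keys, paddings and exposed signs. It determines $\hat\Phi$. Signs are exposed one at a time, and each choice depends only on the signs exposed earlier. So, given the view, the unexposed signs in $\mathcal F$ are independent and fair. Thus $\bar S$ is the sum of $c_gs_g$ over the exposed tests of $\mathcal F$, which is a sum of martingale differences. Writing $a_g$ for the exposure probability, $\mathbb E\bar S^2=\sum_{\mathcal F}c_g^2a_g$.

Next, $\Phi=\Phi_0+\frac12\sum_g\tilde\Delta_gs_g$, where $\Phi_0$ and $\tilde\Delta_g$ depend only on the paddings. By (14), $\mathbb E\tilde\Delta_g=\Delta_g$. Exposure is independent of the paddings, so
$$\mathbb E[\Phi(S-\bar S)]=\frac12\sum_{\mathcal F}c_g\Delta_g(1-a_g).$$
To obtain (12), it remains to show that $a_g\le a:=8A/\nu\le1/2$.

**Exposure.** Fix the other signs, and consider the *reference run* in which none of the candidate bursts of $g$ is sent. Until $g$ is exposed, the true run accepts the same packets as the reference run.

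Round $j$ has $\nu_j\ge\nu/2$ cover flows that are not partners. Let $X_j^0$ of them have a packet accepted in that round of the reference run. Then $\sum_jX_j^0\le A$.

Add one candidate burst of $g$, in round $j$, to the reference stream. Its key occurs in no other round, so it is exchangeable with those $\nu_j$ bursts. Let $X\le A$ be the number of these $\nu_j+1$ bursts that have a packet accepted. The added burst is among them with probability $\mathbb EX/(\nu_j+1)$. When it is not, $X=X_j^0$. Hence
$$\mathbb EX_j^0\ge\mathbb E\Big[X\Big(1-\frac X{\nu_j+1}\Big)\Big]\ge\frac12\mathbb EX.$$
So the reference run would accept a packet of this candidate with probability at most $4\,\mathbb EX_j^0/\nu$. Summing over rounds and over both candidates gives $a_g\le8A/\nu$.

Lemma 1 now applies. When $A\theta_W\ge1$, repetition is available with $n_0=\min(\lfloor N\theta_W/8\rfloor,\lfloor\nu/2\rfloor)$, because $\nu\le N/4$. ■

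We now prove the theorem. Let $d^*$ be the largest scale in the sum defining $V_1(CL^6A)$, assuming there is one. Put $m^*=m_1(d^*)$ and $b=\bar b_{m^*}$.

Fix scales $u\le d\le d^*$, and let $m=m_1(u)$. Write $Y=Y_d$ and $G=G_d$, and let $E_u$ be the event $u/2<Y\le u$. Note that $\Pr(E_u)\le\Pr(Z>u/2)\le2\psi_1(u)$.

**The error about the slope $\bar b_m$.** Use the cover traffic with parameters $(m,u)$. By (4), $\nu\ge N\psi_1(u)/(64L^2)\ge16A$.

Let $\pi$ be the law of $(Y,Z-Y)$ restricted to $E_u$. By (3), Lemma 2 applies with $\lambda=2$. Every test in the resulting list has a size above $u/2$, so the list has at most $N\psi_1(u)$ tests. Keeping the at most $\lfloor\nu/2\rfloor$ tests with largest $|\Delta|$ retains a fraction $1/(CL^2)$ of $\Sigma$. Lemma 3 gives
$$\varepsilon^2\ge\frac{N^2\psi_1(u)}{CL^4A}\,\mathbb E\big[(G-\bar b_mY)^2;E_u\big]. \tag{15}$$

**The difference of slopes.** By definition, $m\le m^*$ and $mp_m\le m^*p_{m^*}$. Let $u'$ be the largest power of two not exceeding $mp_m/p_{m^*}$. Then $m\le u'\le m^*$.

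Now use the cover traffic with parameters $(m,u')$. Here $\nu\ge Np_{m^*}/(16L)$, which is at least $16A$ by (4). Draw $\lfloor Np_{m^*}/(32L)\rfloor$ elements $z$ of $\mathcal P_{m^*}$ without replacement, and one uniform offset $o\in\{0,u',\dots,m^*-u'\}$.

The tests $(u',z-o-u')$ form an admissible list of at most $\nu/2$ tests, each with mean discrepancy $u'(b-\bar b_m)$. Apply Lemma 3 to the outcome with largest $\Sigma$. By Jensen's inequality and (4),
$$\varepsilon^2\ge\frac{N^2(p_{m^*}u')^2(b-\bar b_m)^2}{CL^2A}\ge\frac{N^2(u\psi_1(u))^2(b-\bar b_m)^2}{CL^4A}. \tag{16}$$

Since $\mathbb E[Y^2;E_u]\le2u^2\psi_1(u)$ and $\psi_1(d)\le\psi_1(u)$, inequalities (15) and (16) yield
$$\frac{N^2}A\,\psi_1(d)\,\mathbb E\big[(G-bY)^2;E_u\big]\le CL^4\varepsilon^2.$$
The slope $b$ is the same for all pairs $(u,d)$. Summing over these at most $L^2$ pairs proves the theorem. ■

### D. Proof of Theorem 2(ii)

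Here a test is a triple $(y,k,k')$ with $1\le y\le u$ and $0\le k,k'\le W-y$. Its sizes are $k$, $k+y$, $k'$ and $k'+y$, and
$$\Delta=[f(k+y)-f(k)]-[f(k'+y)-f(k')].$$

**Lemma 4:** Under the hypotheses of Theorem 2(ii), if $a:=1024L^3B/(N\psi_2(u))\le1/2$, then every admissible list satisfies $\varepsilon^2\ge\Sigma/(576a)$.

*Proof:* Use the cover traffic with $m=m_2(u)$. Each cover flow sends its burst according to an independent fair bit.

Test $g$ has two keys and an auxiliary fair sign $\sigma_g$. Put $\eta_g=\sigma_gs_g$. The key selected by $\sigma_g$ sends $y$ packets as bursts. In the final phase, the key selected by $\eta_g$ sends $k$ packets and the other key sends $k'$. The test contributes a constant plus $\Delta_g\sigma_g\eta_g/2$ to $\Phi$.

**The view.** Let $\Pi$ list the algorithm's states at the ends of the rounds. The view consists of $\Pi$, the seed, keys and paddings, and all the $\eta_g$. It determines $\hat\Phi$.

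The signs $\eta_g$, $g\in\mathcal F$, are fair and independent of each other, of the seed, and of all auxiliary randomness. So $\mu_g=\mathbb E[\sigma_g\mid\text{view}]$ does not depend on them. Averaging over them removes all cross terms:
$$\mathbb E\bar S^2=\sum_{\mathcal F}c_g^2\,\mathbb E\mu_g^2,\qquad\mathbb E[\Phi(S-\bar S)]=\frac12\sum_{\mathcal F}c_g\Delta_g(1-\mathbb E\mu_g^2).$$
To obtain (12), it remains to show that $\mathbb E\mu_g^2\le a$ for $g\in\mathcal F$.

**Reduction to single bursts.** Let $T$ comprise the seed, keys, paddings and all $\sigma_{g'}$ with $g'\ne g$. Let $P_\pm$ be the law of $\Pi$ given $T$ and $\sigma_g=\pm1$. Write $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2^2$. By Jensen's inequality,
$$\mathbb E\mu_g^2\le\mathbb E\,\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\mathbb EH(P_+,P_-). \tag{17}$$

Fix one key of $g$. For a set $I$ of rounds, let $P_I$ be the law of $\Pi$ given $T$ when this key sends bursts in exactly the rounds of $I$, and the other key is silent. The rounds have independent inputs, so $P_I$ is a product of one transition probability per round.

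For disjoint $I$ and $I'$, it follows that $P_IP_{I'}=P_\emptyset P_{I\cup I'}$. Hence $H(P_\emptyset,P_{I\cup I'})=H(P_I,P_{I'})$. This implies Jayram's inequality [11],
$$H(P_\emptyset,P_I)\le4\sum_{j\in I}H(P_\emptyset,P_{\{j\}}). \tag{18}$$
For completeness, take $r$ disjoint sets $I_l$, with $r\ge2$ a power of two. Since $H$ is a squared Euclidean distance,
$$\sum_{l<l'}H(P_{I_l},P_{I_{l'}})\le r\sum_lH(P_\emptyset,P_{I_l}).$$
Merging the sets along a random perfect matching therefore multiplies $\sum_lH(P_\emptyset,P_{I_l})$ by at most $r/(r-1)$ on average. Start from singletons, padded with empty sets, and merge repeatedly. Then (18) follows from $\prod_{i\ge1}2^i/(2^i-1)<4$.

**A single burst.** Let the chosen key behave as one more cover flow of round $j$. Given $T$, the $\nu+1$ bits of that round are independent of each other and of the earlier states. They affect later states only through one $B$-bit state. Their individual mutual informations with $\Pi$, given $T$, therefore sum to at most $B$. Because the keys are random, these informations are equal.

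A fair bit selecting between laws $P$ and $P'$ has mutual information at least $H(P,P')/2$ bits with the outcome [1]. Hence $\mathbb EH(P_\emptyset,P_{\{j\}})\le2B/(\nu+1)$.

Finally, $H(P_+,P_-)\le2H(P_\emptyset,P_+)+2H(P_\emptyset,P_-)$. By (17), (18) and (4),
$$\mathbb E\mu_g^2\le\frac{32tB}{\nu+1}\le\frac{256L^2B\,(u/m)^2}{Np_m}\le a.$$
Lemma 1 now applies. When $B\theta_W\ge1$, repetition is available with $n_0=\lfloor N\theta_W/8\rfloor$. ■

We now prove the theorem. Fix a scale $d$ in the sum defining $V_2(CL^6B)$, with $R(d,b_d)>0$. Write $Y=Y_d$ and $G=G_d$, and let $(Z',Y',G')$ be an independent copy of $(Z,Y,G)$. Least squares gives
$$R(d,b_d)=\frac{\mathbb E(GY'-G'Y)^2}{2\,\mathbb EY^2}.$$
By (3), symmetry, and $Y'\le d$,
$$\psi_2(d)R(d,b_d)\le3\,\mathbb E\big[(G-YG'/Y')^2;\ Y\le Y'\big].$$
So for some scale $u\le d$, the event $E=\{u/2<Y\le u,\ Y\le Y'\}$ satisfies
$$\mathbb E\big[(G-YG'/Y')^2;E\big]\ge\psi_2(d)R(d,b_d)/(3L). \tag{19}$$

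**The tests.** Put $k=Z-Y$ and $k'=Z'-Y'$. Draw $v$ uniformly from $\{0,\dots,Y'-1\}$ and let $w=\min(Y,Y'-v)$. On $E$, form the two tests
$$(w,\ k,\ k'+v)\qquad\text{and}\qquad(Y-w,\ k+w,\ k'),$$
omitting the second when $w=Y$.

Arrange the $Y'$ unit increments of $f$ between $k'$ and $Z'$ in a circle. The two discrepancies sum to $G$ minus the sum of $Y$ consecutive increments starting at position $v$. Their sum therefore has mean $G-YG'/Y'$ over $v$.

Let $\pi$ be the sum of the laws of the two tests, restricted to $E$ and divided by $\Pr(Z>u/2)$. Since $\Pr(Z>u/2)\le4\psi_2(u)$, Jensen's inequality and (19) give
$$\int\Delta^2d\pi\ge\frac{\psi_2(d)R(d,b_d)}{24L\,\psi_2(u)}. \tag{20}$$

**The weights.** On $E$, both $Z$ and $Z'$ exceed $u/2$. So, after division by $\Pr(Z>u/2)$, the marginals of $(Z,Y)$ and $(Z',Y')$ on $E$ are dominated by their original laws.

Each of the eight sizes has the form $Z-j$ with $0\le j\le Y$, or $Z'-j$ with $0\le j\le Y'$. A value of $j$ strictly inside its range arises from at most one $v$, so it has conditional probability at most $1/Y'\le1/j$. By (1) and (3), each of the eight sizes therefore puts weight at most
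$$2\theta_z+\sum_{j=1}^{W-z}\theta_{z+j}/j\le3L\theta_z$$
on any $z\ge1$. Thus Lemma 2 applies with $\lambda=24L$.

Since $\psi_2(u)\ge\psi_2(d)$, we have $a\le1/2$ in Lemma 4. Together with (20), the two lemmas give
$$\varepsilon^2\ge\frac{N^2\psi_2(d)R(d,b_d)}{CL^5B}.$$
Summing over the at most $L$ scales $d$ proves the theorem. ■

## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4):702–732, 2004.

[2] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In *Proc. PODS*, 2016. arXiv:1601.07473.

[3] V. Braverman and R. Ostrovsky. Recursive sketching for frequency moments. arXiv:1011.2571, 2010.

[4] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *Proc. ICALP*, 2002.

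[5] J. Y. Chen, P. Indyk, and D. P. Woodruff. Space-optimal profile estimation in data streams with applications to symmetric functions. In *Proc. ITCS*, 2024. arXiv:2311.17868.

[6] E. Cohen, O. Geri, and R. Pagh. Composable sketches for functions of frequencies: Beyond the worst case. In *Proc. ICML*, 2020. arXiv:2004.04772.

[7] C. Estan and G. Varghese. New directions in traffic measurement and accounting. *ACM Trans. Computer Systems*, 21(3):270–313, 2003.

[8] J. L. Hodges and E. L. Lehmann. Some applications of the Cramér–Rao inequality. In *Proc. Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

[9] N. Hohn and D. Veitch. Inverting sampled traffic. *IEEE/ACM Trans. Networking*, 14(1):68–80, 2006.

[10] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *Proc. STOC*, 2005.

[11] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *Proc. APPROX–RANDOM*, 2009.

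[12] A. Kumar, M. Sung, J. Xu, and J. Wang. Data streaming algorithms for efficient and accurate estimation of flow size distribution. In *Proc. ACM SIGMETRICS*, 2004.

[13] B. Ribeiro, D. Towsley, T. Ye, and J. Bolot. Fisher information of sampled packets: an application to flow size estimation. In *Proc. ACM IMC*, 2006.

[14] M. Szegedy and M. Thorup. On the variance of subset sum estimation. arXiv:cs/0702029, 2007.

[15] P. Tune and D. Veitch. Fisher information in flow size distribution estimation. *IEEE Trans. Info. Theory*, 2011. arXiv:1106.3809.

[16] P. Tune and D. Veitch. Sampling vs sketching: An information theoretic comparison. In *Proc. IEEE INFOCOM*, 2011.

[17] D. Veitch and P. Tune. Optimal skampling for the flow size distribution. *IEEE Trans. Info. Theory*, 61(6):3075–3099, 2015.

[18] D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366, 2024.
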